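# A SHORT PROOF OF THE PRIMAL-DUAL ERROR ESTIMATE FOR TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Bartels' a posteriori error estimate for total variation regularized denoising with square integrable data. It applies to bounded Lipschitz domains and, more generally, to bounded open sets with continuous boundary. The same argument yields existence of solutions and strong duality. It uses no duality theorem and no property of the total variation other than its definition.

*2020 Mathematics Subject Classification.* 65N15, 49N15, 26B30.

*Key words and phrases.* Total variation, a posteriori error estimate, primal-dual gap, mollification.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $g\in L^2(\Omega)$, and $\alpha>0$. The denoising model of [ROF92] asks for the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of

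$$E(v)=\int_\Omega|Dv|+\frac\alpha2\|v-g\|^2,$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. Its predual, which goes back to [HK04], is the minimization of

$$D(q)=\frac1{2\alpha}\|\operatorname{div}q+\alpha g\|^2-\frac\alpha2\|g\|^2+I_{K_1(0)}(q)$$

over the space $H_N(\operatorname{div};\Omega)$ of square integrable fields with square integrable divergence and vanishing normal component. The last term is zero if $|q|\le1$ almost everywhere and infinite otherwise. The main result of [Bar15a], Theorem 4.1, is the computable error bound

$$\frac\alpha2\|u-v\|^2\le E(v)+D(q)\tag{1.1}$$

for all $v\in BV(\Omega)\cap L^2(\Omega)$ and $q\in H_N(\operatorname{div};\Omega)$. It is sharp in that the right-hand side vanishes for $v=u$ and a suitable $q$. In the preprint of [Bar15a] the theorem is misprinted as an equality, while its proof and its application concern the inequality (1.1); see Example 4.1 below.

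The original proof combines a refinement of the abstract estimate of [Rep00] with the duality theorem of [HK04]. Later accounts shorten the concluding step, using strong convexity [BM20] or an error identity [BK23], but they too rest on substantial prerequisites. The most recent derivation known to us, [KS26, Section 2.1], quotes the existence of $u$, a density theorem, strong duality, and the optimality relations; cf. also [Bar15b, Chapter 10].

One of these prerequisites cannot be avoided. If (1.1) holds for all data $g$, then

$$-\int_\Omega v\operatorname{div}q\,\mathrm dx\le\int_\Omega|Dv|\tag{1.2}$$

for all $v\in BV(\Omega)\cap L^2(\Omega)$ and $q\in H_N(\operatorname{div};\Omega)$ with $|q|\le 1$, cf. Remarks 4.1. The definition of the total variation gives (1.2) only for smooth fields with compact support. The general case is usually obtained from the Green formula of [Anz83], from the strict density of $C^\infty(\overline\Omega)$ in $BV(\Omega)\cap L^2(\Omega)$ as in [BH16, Proposition 7], or from the density theorem for constrained fields of [HR15].

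We prove (1.1) and its sharpness, with these prerequisites included, in two short steps. First, we replace $q$ by a convex combination of translated mollifications of its extension by zero. This field has compact support in $\Omega$ and still has modulus at most one, so (1.2) follows directly from the definition. Second, we write $E$ as a supremum of paraboloids indexed by the admissible fields $q$. The paraboloid with the highest vertex gives the minimizer, strong duality, and the error bound at once. Approximation, trace, and compactness theorems in $BV(\Omega)$ are not needed, nor are Fenchel duality and subdifferentials. The abstract estimate [Bar15a, Theorem 3.1] is bypassed as well, and we do not reprove it.

The statements are known for Lipschitz domains, and our contribution is the shorter argument. Its tools are classical. The first step adapts the textbook approximation of Sobolev functions up to the boundary [Eva10, Section 5.3.3], with the direction of translation reversed. Related constructions for vector fields appear in [BH16, Proposition 2], without boundary conditions, in [EG16], with transversal vector fields, and in [Mey23], with dilations of star-shaped subdomains. The second step uses the interpretation of the dual problem as a projection, which is due to [Cha04] and is an instance of the decomposition in [Mor65]. A discrete version, together with error bounds by the duality gap, is presented in [CCC+10].

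Section 2 fixes notation and the assumption on the domain. Section 3 contains the approximation of admissible fields. The error estimate is proved and discussed in Section 4.

## 2. Preliminaries

**2.1. The domain.** From now on $\Omega\subset\mathbb R^d$, $d\ge2$, is a nonempty bounded open set with continuous boundary. This means that every $z\in\partial\Omega$ has an open neighbourhood $V$ such that, in suitable orthonormal coordinates, $\Omega\cap V=\{x\in V:x_d<\gamma(x_1,\dots,x_{d-1})\}$ with a continuous function $\gamma$. Lipschitz domains are included.

Let $\xi$ be the last coordinate vector and let $B_{2r}(z)\subset V$. For $x\in\partial\Omega\cap B_r(z)$ and $0<t<r$, the point $x+t\xi$ lies in $V$ and above the graph of $\gamma$, hence outside $\overline\Omega$. We cover $\overline\Omega$ by $\Omega$ and finitely many such balls $B_r(z)$, and choose a subordinate partition of unity. This gives non-negative functions $\zeta_0,\dots,\zeta_m\in C_c^\infty(\mathbb R^d)$, unit vectors $\xi_0,\dots,\xi_m$, and $t_0>0$ such that the compact sets $\Gamma_i=\partial\Omega\cap\operatorname{supp}\zeta_i$ satisfy

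$$\sum_{i=0}^m\zeta_i=1\ \text{ on }\overline\Omega,\qquad(\Gamma_i+t\xi_i)\cap\overline\Omega=\emptyset\quad\text{for }0<t<t_0.\tag{2.1}$$

For the function $\zeta_0$ supported in $\Omega$ we have $\Gamma_0=\emptyset$, and $\xi_0$ is arbitrary.

**2.2. Function spaces.** We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The space $H_N(\operatorname{div};\Omega)$ consists of the fields $q\in L^2(\Omega;\mathbb R^d)$ with $\operatorname{div}q\in L^2(\Omega)$ and

$$(q,\nabla\psi)+(\operatorname{div}q,\psi)=0\quad\text{for all }\psi\in H^1(\Omega).$$

On Lipschitz domains this is the usual meaning of $q\cdot\nu=0$. It is a Hilbert space with the norm $(\|q\|^2+\|\operatorname{div}q\|^2)^{1/2}$. We extend $q$ and $\operatorname{div}q$ by zero. Testing with $\psi\in C_c^\infty(\mathbb R^d)$ shows that the extension of $\operatorname{div}q$ is the divergence in $\mathbb R^d$ of the extension of $q$.

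The admissible fields form the closed convex set

$$K=\{q\in H_N(\operatorname{div};\Omega):|q|\le1\text{ a.e. in }\Omega\},$$

and we put $K_c=K\cap C_c^1(\Omega;\mathbb R^d)$. The total variation of $v\in L^2(\Omega)$ is defined by

$$\int_\Omega|Dv|=\sup_{\phi\in K_c}-(v,\operatorname{div}\phi).\tag{2.2}$$

It is finite precisely when $v\in BV(\Omega)$. We thus regard $E$ as a functional on $L^2(\Omega)$ with values in $[0,\infty]$.

**2.3. Two standard facts.** Let $\rho_\delta\ge0$ be a smooth kernel with integral one and support in $\overline{B_\delta(0)}$. For $f\in L^2(\mathbb R^d)$, the continuity of translations gives $(\rho_\delta*f)(\cdot+y)\to f$ in $L^2(\mathbb R^d)$ as $(\delta,y)\to0$.

A continuous convex function on a nonempty closed convex subset of a Hilbert space attains its minimum if its sublevel sets are bounded [Bre11, Corollary 3.23].

## 3. Approximation of admissible vector fields

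The geometry of $\Omega$ enters only through the following lemma.

**Lemma 3.1.** *For every $q\in K$ there are fields $\phi_t\in K_c$, $0<t<t_0$, with $\operatorname{div}\phi_t\to\operatorname{div}q$ in $L^2(\Omega)$ as $t\to0$. Consequently, for every $v\in L^2(\Omega)$,*

$$\int_\Omega|Dv|=\sup_{q\in K}-(v,\operatorname{div}q).\tag{3.1}$$

*Proof.* By (2.1) the compact set $\bigcup_i(\Gamma_i+t\xi_i)$ has positive distance from $\overline\Omega$. Choose $\delta\in(0,t]$ smaller than this distance and define

$$\phi_t=\sum_{i=0}^m\zeta_i\,q_i,\qquad q_i(x)=(\rho_\delta*q)(x+t\xi_i).$$

The field $\phi_t$ is smooth. In $\Omega$ its values are convex combinations of averages of $q$, so $|\phi_t|\le1$ there.

Let $x\in\partial\Omega$. If $x\notin\Gamma_i$, then $\zeta_i$ vanishes near $x$. If $x\in\Gamma_i$, then $\operatorname{dist}(x+t\xi_i,\overline\Omega)>\delta$, so $q_i$ vanishes near $x$. Hence $\phi_t$ vanishes in a neighbourhood of $\partial\Omega$, and its restriction to $\Omega$ belongs to $K_c$.

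By Section 2.2 we have $\operatorname{div}q_i=(\rho_\delta*\operatorname{div}q)(\cdot+t\xi_i)$. Therefore $q_i\to q$ and $\operatorname{div}q_i\to\operatorname{div}q$ in $L^2$ as $t\to0$. Since $\sum_i\zeta_i=1$ and $\sum_i\nabla\zeta_i=0$ in $\Omega$, it follows that

$$\operatorname{div}\phi_t=\sum_{i=0}^m\big(\zeta_i\operatorname{div}q_i+\nabla\zeta_i\cdot q_i\big)\to\operatorname{div}q\quad\text{in }L^2(\Omega).$$

As $K_c\subset K$, the suprema in (2.2) and (3.1) coincide. $\square$

**Remark 3.1.** The order of the operations matters. If the products $\zeta_iq$ were translated and mollified, the weights would move in different directions and need no longer sum to one. Multiplying by $\zeta_i$ last preserves the constraint exactly, so no rescaling is required.

## 4. The error estimate

**4.1. Statement and proof.** The following theorem contains (1.1) and its sharpness. The proof also yields the second term on the left-hand side of (4.1), which is known for Lipschitz domains, cf. [BK23, KS26].

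**Theorem 4.1.** *Let $\Omega$ be a bounded open set with continuous boundary, $g\in L^2(\Omega)$, and $\alpha>0$. Then $D$ has a minimizer $p\in H_N(\operatorname{div};\Omega)$. The function $u=g+\alpha^{-1}\operatorname{div}p$ is the unique minimizer of $E$ in $BV(\Omega)\cap L^2(\Omega)$, and $E(u)+D(p)=0$. For all $v\in BV(\Omega)\cap L^2(\Omega)$ and $q\in H_N(\operatorname{div};\Omega)$ we have*

$$\frac\alpha2\|u-v\|^2+\frac1{2\alpha}\|\operatorname{div}(p-q)\|^2\le E(v)+D(q).\tag{4.1}$$

*Proof.* Since $D=\infty$ outside $K$, we need only consider $q\in K$. Put $w_q=g+\alpha^{-1}\operatorname{div}q$, so that $D(q)=\frac\alpha2(\|w_q\|^2-\|g\|^2)$. Expanding the squares shows that

$$\frac\alpha2\|v-g\|^2-(v,\operatorname{div}q)=\frac\alpha2\|v-w_q\|^2-D(q).\tag{4.2}$$

Taking the supremum and using (3.1), we obtain for every $v\in L^2(\Omega)$

$$E(v)=\sup_{q\in K}\Big(\frac\alpha2\|v-w_q\|^2-D(q)\Big).\tag{4.3}$$

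On $K$ the functional $D$ is convex and continuous. Its sublevel sets are bounded in $H_N(\operatorname{div};\Omega)$ because $\|q\|^2\le|\Omega|$. It therefore has a minimizer $p$, and $u=w_p$ has the least norm in the convex set $\{w_q:q\in K\}$. Differentiating $s\mapsto\|u+s(w_q-u)\|^2$ at $s=0$ gives $(u,w_q-u)\ge0$. This is equivalent to $\|u-w_q\|^2\le\|w_q\|^2-\|u\|^2$, that is,

$$\frac\alpha2\|u-w_q\|^2\le D(q)-D(p)\quad\text{for all }q\in K.\tag{4.4}$$

By (4.3) and (4.4) we have $E(u)\le-D(p)$, and in particular $u\in BV(\Omega)$. On the other hand, the choice $q=p$ in (4.3) gives

$$\frac\alpha2\|u-v\|^2\le E(v)+D(p)\quad\text{for all }v\in L^2(\Omega).\tag{4.5}$$

Thus $E(u)=-D(p)$, and $E(v)>E(u)$ whenever $v\ne u$. The sum of (4.4) and (4.5) is (4.1). $\square$

**4.2. Sharpness.** We close with comments on the form of the estimate. They are not needed for its proof.

**Remarks 4.1.** *(i)* The right-hand side of (4.1) equals $[E(v)-E(u)]+[D(q)-D(p)]$. It therefore vanishes exactly when $v=u$ and $q$ minimizes $D$.

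*(ii)* For $v\in BV(\Omega)\cap L^2(\Omega)$ and $q\in K$, let $R(v,q)=\int_\Omega|Dv|+(v,\operatorname{div}q)$. This is non-negative by (3.1), and (4.2) reads

$$E(v)+D(q)=R(v,q)+\frac\alpha2\|v-w_q\|^2.\tag{4.6}$$

Adding (4.6) for the pairs $(v,p)$ and $(u,q)$ shows that the two sides of (4.1) differ by exactly $R(v,p)+R(u,q)$. This recovers the error identity of [KS26, Lemma 2.2 and Theorem 2.3].

*(iii)* Given such $v$ and $q$, choose $g=v-\alpha^{-1}\operatorname{div}q$. The purely algebraic identity (4.6) then gives $E(v)+D(q)=R(v,q)$. Hence every proof of (1.1) for arbitrary data also proves (1.2).

**Example 4.1.** Let $g=0$, so that $u=0$. For $v=1$ and $q=0$ both sides of (1.1) equal $\alpha|\Omega|/2$, so the constant $\alpha/2$ cannot be increased. For $v=0$ and $q\in K$ with $\operatorname{div}q\ne0$, the left-hand side vanishes and the right-hand side is positive. Equality in (1.1) thus fails in general.
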